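# Refinement Amplifies the Worst-Case Discretization Mismatch of Deep Nonexpansive Fourier Neural Operators, Except in Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) can be run on different grids with one set of parameters, but its prediction at a given point depends on the grid. For one layer in dimension one, this pointwise discretization mismatch error (DME) between dyadic grids of sizes $N$ and $M=2^rN$ was recently bounded by $O(1/N)$, uniformly in $r$. We determine how far this uniformity extends. Consider FNOs of arbitrary depth and width, with nonexpansive linear maps and activations and with mode cutoff $k_{\max}<N/2$, applied to 1-Lipschitz inputs on the $d$-dimensional torus. We prove that the worst-case pointwise DME has exact order $N^{-1/2}$ for $d=1$, $\sqrt r$ for $d=2$, and $M^{d/2-1}$ for $d\ge3$. Thus the worst case stays bounded under refinement only in dimension one. The lower bounds use explicit ReLU networks with two channels and $k_{\max}=1$, applied to one fixed trigonometric polynomial of degree one. These networks depend on the grids, and their depth is at most $M^{d+2}$. For $d=1$, $k_{\max}\ge1$ and componentwise nondecreasing activations, we also show that the worst case at depth $T$ has exact order $\sqrt{\min\{k_{\max}T,N\}}/N$.

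## 1 Introduction

### 1.1 Background

Operator learning approximates maps between function spaces, such as solution operators of partial differential equations. The FNO of Li et al. (2021) does so by alternating Fourier multipliers with pointwise activations, and it is a universal approximator (Kovachki et al., 2021). Its parameters do not refer to a grid, so a model is often trained at one resolution and used at another.

Stability becomes a concern when many layers are composed, for example in long autoregressive predictions. A standard remedy is to bound the operator norm of every linear map. McCabe et al. (2023) developed such a spectral normalization for FNO-type models. If all linear maps and activations are nonexpansive, then the network is 1-Lipschitz in the mean-square norm, at every depth.

### 1.2 Motivation

Activations create frequencies that a grid cannot represent, so the output of an FNO depends on the grid (Bartolucci et al., 2023). Lanthaler et al. (2024) bounded the resulting error by $O(N^{-s})$ for $H^s$ inputs, $s>d/2$, and smooth activations, with a constant that depends on the depth. Bendahi et al. (2026) extended this type of estimate to further kernels and to nonsmooth activations.

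Gao et al. (2025) compared two grids directly, in a norm over the whole domain, and obtained an upper bound that can grow with the finer size $M$. Subedi & Tewari (2026) noted that an upper bound cannot establish such growth. They proved a lower bound of a different kind, for predicting a target at points absent from the training grid.

The closest work is Anonymous (2026), which compares the two outputs only at common grid points. For a single layer and $d=1$, its Theorem 3.5 bounds their difference by $C(1-2^{-r})/N$. That paper concludes that the base resolution, rather than the gap between resolutions, governs the mismatch. Its experiments show the same behavior for up to four layers. This leads to the following question.

> *If every layer of an FNO is stable, is the mismatch at the common grid points controlled by the base resolution, whatever the depth and the dimension?*

### 1.3 Contribution

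We measure a network by its gain $\Gamma$, the product of the operator norms of its linear maps and the Lipschitz constants of its activations. Throughout, $k_{\max}<N/2$.

#### 1.3.1 The exact effect of refinement

Define

$$
\omega_d(N,M):=\begin{cases}N^{-1/2},&d=1,\\ \sqrt{\log_2(M/N)},&d=2,\\ M^{d/2-1},&d\ge3.\end{cases}
$$

The pointwise DME of every FNO on a Lipschitz input $a$ is at most $C_d\,\Gamma\operatorname{Lip}(a)\,\omega_d(N,M)$ (Theorem 3.4). For every pair of dyadic grids with $N\ge4$, this bound is attained up to a constant by a two-channel ReLU network whose Fourier layers have isometric linear parts (Theorem 3.8). The input is one fixed function that both grids resolve exactly. For $d\ge2$ and fixed $N$, the same growth in $M$ occurs for every input in an open dense set (Corollary 3.9).

#### 1.3.2 The exact effect of depth and mode cutoff

In dimension one, with componentwise nondecreasing activations, the worst case at depth $T$ and cutoff $k_{\max}\ge1$ has order

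$$
\Gamma\operatorname{Lip}(a)\,\frac{\sqrt{\min\{k_{\max}T,\,N\}}}{N}
$$

for every $r\ge1$ (Theorem 3.10). The worst-case rate $1/N$ therefore holds exactly when $k_{\max}T$ stays bounded.

#### 1.3.3 Comparison with existing DME bounds

Table 1 compares the pointwise results.

**Table 1:** Pointwise DME at the common grid points.

| | Anonymous (2026) | This paper |
|---|---|---|
| Dimension and depth | $d=1$, $T=1$ | arbitrary |
| Size of the network | Euclidean norm of all parameters | gain $\Gamma$ |
| Upper bound | $C(1-2^{-r})/N$ | $C\,\omega_d(N,M)$ |
| Lower bound | none | $c\,\omega_d(N,M)$ |
| Uniform in $r$ | yes | if and only if $d=1$ |

Our lower bounds do not contradict the earlier theorem. A fixed network always has a DME bounded uniformly in $r$, and the depth of our examples grows with the grid sizes. However, one network can multiply its mismatch by about $2^d$ at each of any prescribed finite number of refinements (Theorem 3.7).

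The earlier work suggests that growth in $M$ comes from comparing outputs over the whole domain. For networks of bounded gain the opposite holds. The $L^2$ distance between the trigonometric interpolants of the outputs is $O(1/N)$, uniformly in $M$ and in the depth (Lemma 3.3). It is the comparison at common grid points that can diverge.

## 2 Preliminaries

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the Euclidean norm and for the distance to $0$ on $\mathbb T^d$. The matrix operator norm is $\|\cdot\|$, and $z_+=\max\{z,0\}$. Table 2 lists the grid notation.

**Table 2:** Notation for a grid of size $L$.

| Notation | Description |
|---|---|
| $\Lambda_L$ | the grid $\{0,1/L,\dots,(L-1)/L\}^d\subset\mathbb T^d$ |
| $Z_L$ | the frequencies $\mathbb Z^d\cap(-L/2,L/2]^d$ |
| $\langle f,g\rangle_L$, $\lVert f\rVert_L$ | $L^{-d}\sum_{x\in\Lambda_L}f(x)\cdot g(x)$ and its norm |
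| $\hat f(k)$ | $L^{-d}\sum_{x\in\Lambda_L}f(x)e^{-2\pi ik\cdot x}$ |
| $I_Lf$ | the interpolant $\sum_{k\in Z_L}\hat f(k)e^{2\pi ik\cdot x}$ |

### 2.1 Architecture of the discretized FNO

We use the architecture of Anonymous (2026). Let $K=\{k\in\mathbb Z^d:|k|_\infty\le k_{\max}\}$. For an input $a:\mathbb T^d\to\mathbb R^{d_a}$, the hidden states $v_t^L:\Lambda_L\to\mathbb R^{d_v}$ are given by $v_0^L=Pa|_{\Lambda_L}$ and

$$
z_t^L(x)=W_tv_t^L(x)+\sum_{k\in K}R_t^k\,\hat v_t^L(k)e^{2\pi ik\cdot x}+b_t,\qquad v_{t+1}^L(x)=\sigma(z_t^L(x)),
$$

for $0\le t<T$. The output is $\Psi_\theta^L(a)=Qv_T^L$, with values in $\mathbb R^{d_u}$. The matrices $P,Q,W_t$ and the vectors $b_t$ are real. The matrix $R_t^{-k}$ is the entrywise conjugate of $R_t^k$.

### 2.2 Parameterization

The vector $\theta$ collects all weights and biases. When $L>2k_{\max}$, the linear part of layer $t$ multiplies the coefficient at $k\in Z_L$ by the symbol

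$$
A_t(k)=\begin{cases}W_t+R_t^k,&k\in K,\\ W_t,&k\notin K.\end{cases}
$$

If $\sigma$ is $L_\sigma$-Lipschitz, we define the **gain**

$$
\Gamma:=\|P\|\,\|Q\|\prod_{t=0}^{T-1}L_\sigma\mu_t,\qquad \mu_t:=\max_{k\in\mathbb Z^d}\|A_t(k)\|.
$$

Parseval's identity gives

$$
\|\Psi_\theta^L(a)-\Psi_\theta^L(\tilde a)\|_L\le\Gamma\|a-\tilde a\|_L. \tag{1}
$$

### 2.3 Pointwise discretization mismatch error

Let $N=2^n$ with $n\ge2$, and let $M=2^rN$ with $r\ge1$. The pointwise DME at $x\in\Lambda_N\subset\Lambda_M$ is

$$
E_{N,M}(x):=|\Psi_\theta^M(a)(x)-\Psi_\theta^N(a)(x)|.
$$

## 3 Main results

The positive constants $c_d,C_d$ depend only on $d$.

**Assumption 3.1.**

- **(A1)** The input $a$ is Lipschitz, with constant $\operatorname{Lip}(a)$.
- **(A2)** The activation $\sigma:\mathbb R^{d_v}\to\mathbb R^{d_v}$ is $L_\sigma$-Lipschitz.
- **(A3)** The cutoff satisfies $k_{\max}<N/2$.

**Remark 3.2.** Condition (A3) says that the base grid resolves every learned mode. We call $\sigma$ *monotone* if it applies a nondecreasing function to each component, as ReLU, sigmoid and softplus do. Monotonicity is assumed only where stated.

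We begin with two estimates that involve the network only through its gain. The first adapts the doubling of variables used for conservation laws (Kuznetsov, 1976). A nonnegative band-limited kernel gives a distance between functions on different grids that neither nonexpansive multipliers nor nonexpansive activations can increase. The second uses the familiar fact that translation-invariant contractions preserve moduli of continuity (see Crandall & Majda, 1980). The proof is in Appendix B.1.

**Lemma 3.3.** *Under Assumption 3.1, the outputs $u=\Psi_\theta^N(a)$ and $v=\Psi_\theta^M(a)$ satisfy*

$$
\|I_Mv-I_Nu\|_{L^2(\mathbb T^d)}\le\pi\sqrt{\frac d2}\,\frac{\Gamma\operatorname{Lip}(a)}N,\qquad
\sum_{l\in Z_M}|l|^2|\hat v(l)|^2\le\frac d{16}\,\Gamma^2\operatorname{Lip}(a)^2 .
$$

These estimates lead to the pointwise upper bounds, proved in Appendix B.2.

**Theorem 3.4.** *Under Assumption 3.1, the following hold.*

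*(i) For every depth and width,*

$$
\Big(\sum_{x\in\Lambda_N}E_{N,M}(x)^2\Big)^{1/2}\le C_d\,\Gamma\operatorname{Lip}(a)\,\omega_d(N,M).
$$

*(ii) For every $x\in\Lambda_N$,*

$$
E_{N,M}(x)\le\frac{8\sqrt{d|K|}\;\Gamma\operatorname{Lip}(a)}N\times\begin{cases}\sqrt T&\text{if }\sigma\text{ is monotone},\\ T&\text{in general}.\end{cases}
$$

For $T=d=1$ and under (A3), part (ii) recovers Theorem 3.5 of Anonymous (2026) up to an absolute constant, with its factor $2k_{\max}+1$ replaced by $\sqrt{2k_{\max}+1}$.

We turn to lower bounds. Put

$$
\phi(x)=\frac1d\sum_{j=1}^d\cos2\pi x_j,\qquad \psi=1-\phi,\qquad a_*=2+\phi ,
$$

so that $\operatorname{Lip}(a_*)=2\pi/\sqrt d$. For $0<\delta\le1/2$ and $L\ge4$, define a bump at the origin and its coefficient along $\phi$:

$$
h_\delta=(\delta-\psi)_+,\qquad \nu_L(\delta)=2d\,\langle h_\delta,\phi\rangle_L .
$$

An **isometric network** is a ReLU FNO with $d_a=d_u=1$, $d_v=2$, $k_{\max}=1$, $P=(1,0)^\top$ and $Q=(0,1)$, all of whose symbols $A_t(k)$ are real orthogonal matrices. Its gain is one.

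In our construction, each multiplier moves a small part of $\phi$ from the first channel to the second. The ReLU then keeps only the part near the origin. This alternation of a low-rank reflection with a pointwise operation resembles the search algorithm of Grover (1996). The next two lemmas are proved in Appendix B.3.

**Lemma 3.5.** *Let $L\ge4$, $\gamma_0,\dots,\gamma_{T-1}>0$ and $0<\delta_0\le\dots\le\delta_{T-1}\le1/2$. Put $\beta_t=\sum_{s<t}\gamma_s\nu_L(\delta_s)$, and suppose that*

$$
\sum_{t<T}\gamma_t(2\beta_t+\gamma_t)\le1. \tag{2}
$$

*Then some isometric network of depth $T$ satisfies $\Psi_\theta^L(a_*)=\sum_{t<T}\gamma_th_{\delta_t}$ on $\Lambda_L$.*

When $\delta_t$ is constant, the same network can also be analyzed on a second grid.

**Lemma 3.6.** *Let $L\ge4$, $0<\delta\le1/2$ and $\nu_L(\delta)\le1/T$. There is an isometric network of depth $T$, with $\Psi_\theta^L(a_*)=\sqrt{T/2}\,h_\delta$, that has the following property. Whenever $L'\ge4$ and $0<\delta'\le1/2$ satisfy $\nu_{L'}(\delta')=\nu_L(\delta)$,*

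$$
\Psi_\theta^{L'}(a_*)(0)-\Psi_\theta^L(a_*)(0)=\frac{\delta'-\delta}{1-\delta'}\sqrt{\frac T2}\,(1+\xi),\qquad|\xi|\le\sqrt{(L')^d/T}.
$$

This gives a single network whose mismatch grows like $2^{jd}-1$ over $j$ refinements, in place of the saturating factor $1-2^{-j}$. The proof is in Appendix B.4.

**Theorem 3.7.** *For every $d$, $N$ and $M=2^rN$, there is an isometric network of depth $M^{d+2}$ such that, for the input $a_*$ and all $1\le j\le r$,*

$$
E_{N,2^jN}(0)=(2^{jd}-1)\,\frac{N^d}{2\sqrt2\,d\,M^{d/2+1}}\,(1+\xi_j),\qquad|\xi_j|\le\frac2M .
$$

Our main theorem shows that Theorem 3.4(i) is sharp in every dimension. It is proved, with its corollary, in Appendix B.5.

**Theorem 3.8.** *For every $d$, $N$ and $M=2^rN$, there is an isometric network of depth at most $M^{d+2}$ such that, for the input $a_*$,*

$$
E_{N,M}(0)\ge c_d\,\omega_d(N,M).
$$

*Consequently, the supremum of $\max_xE_{N,M}(x)$ over all FNOs and inputs satisfying Assumption 3.1, with $\Gamma\le1$ and $\operatorname{Lip}(a)\le1$, equals $\omega_d(N,M)$ up to constants depending only on $d$.*

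**Corollary 3.9.** *Let $d\ge2$, fix $N$, and let $a:\mathbb T^d\to\mathbb R$ be Lipschitz with $\int a(x)e^{-2\pi ix_j}\,dx\ne0$ for $j=1,\dots,d$. There is $c>0$ such that, for all sufficiently large $M$, some ReLU FNO with $d_v=2$, $k_{\max}=1$ and $\Gamma=1$ has $E_{N,M}(0)\ge c\,\omega_d(N,M)$ on the input $a$.*

Finally, in dimension one the two bounds of Theorem 3.4 are jointly sharp for monotone activations. The proof is in Appendix B.6.

**Theorem 3.10.** *Let $d=1$, $T\ge1$ and $1\le k_{\max}<N/2$. Under Assumption 3.1, every FNO of depth $T$ and cutoff $k_{\max}$ with a monotone activation satisfies*

$$
\max_{x\in\Lambda_N}E_{N,M}(x)\le C\,\Gamma\operatorname{Lip}(a)\,\frac{\sqrt{\min\{k_{\max}T,N\}}}N,
$$

*where $C$ is absolute. Conversely, there are a nonconstant trigonometric polynomial $a$, depending on $N$ and $k_{\max}$, and a ReLU FNO with this depth and cutoff, $d_v=2$ and $\Gamma=1$, such that for every $r\ge1$,*

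$$
E_{N,M}(0)\ge\frac{\operatorname{Lip}(a)}{400}\,\frac{\sqrt{\min\{k_{\max}T,N\}}}N .
$$

**Remark 3.11.** The lower bounds do not require a nonsmooth activation. Replace ReLU by the softplus $\sigma(z)=\log(1+e^z)$, multiply $P$ and all biases by $\lambda$, and divide $Q$ by $\lambda$. The gain is unchanged. The effective activation $\sigma(\lambda z)/\lambda$ tends uniformly to $z_+$ as $\lambda\to\infty$. Hence, for each given $N$ and $M$, the lower bounds of Theorems 3.8 and 3.10 hold for softplus with half the constants.

## 4 Numerical example

Take $d=3$, $N=4$ and $M=32$ in Theorem 3.7. Table 3 evaluates the leading term of its formula. By the theorem, each true value differs from the unrounded entry by at most $1/16$ of that entry. No simulation was run.

**Table 3:** Mismatch of one isometric network on the input $a_*$.

| Finer grid size $L$ | 8 | 16 | 32 |
|---|---|---|---|
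| $E_{4,L}(0)$ | 0.0091 | 0.082 | 0.67 |

This network has $2^{25}$ layers. The example therefore shows what norm constraints alone can guarantee, and it does not describe typical trained models. Large depth is unavoidable here. By Theorem 3.4(ii), an isometric network needs depth at least of order $N^2\omega_d(N,M)^2$ to reach the lower bound of Theorem 3.8.

## 5 Conclusion

For nonexpansive FNOs with resolved modes and Lipschitz inputs, we found the exact order of the worst-case pointwise DME over all depths. In dimension one it is uniform in the refinement level, but the rate deteriorates from $N^{-1}$ to $N^{-1/2}$. In higher dimensions it diverges under refinement, even for a fixed band-limited input. We determined the dependence on depth and cutoff for $d=1$ and monotone activations. For $d\ge2$, the least depth at which the worst case occurs remains open.

## Reproducibility statement

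Appendix A states the standard facts that we use, and Appendix B contains all proofs. No result depends on a computation.

## A Preliminaries

We repeatedly use $|\sin\pi y|\ge2|y|$ for $|y|\le1/2$. We also use that two distinct vectors of equal length in $\mathbb R^2$ are exchanged by a reflection, which is a real symmetric orthogonal matrix.

**Theorem A.1** (Rudin–Shapiro; Rudin, 1959). *If $J$ is a power of two, there are signs $\varepsilon_0,\dots,\varepsilon_{J-1}\in\{\pm1\}$ such that $|\sum_{j<J}\varepsilon_jz^j|\le\sqrt{2J}$ whenever $|z|=1$.*

We need the classical Fejér–Korovkin kernel. Let $m=N/2$. Put $c_j=\sqrt{2/(m+1)}\,\sin\frac{\pi j}{m+1}$ for $1\le j\le m$, and $c_j=0$ otherwise. Define

$$
\rho_1(y)=\Big|\sum_jc_je^{2\pi ijy}\Big|^2,\qquad\rho(x)=\prod_{j=1}^d\rho_1(x_j)\ge0 .
$$

The Fourier coefficients of $\rho_1$ are $\sum_jc_jc_{j+k}$, and $\sum_jc_j^2=1$. Hence the Fourier coefficients $\hat\rho(k)$ of $\rho$ on $\mathbb T^d$ satisfy

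$$
0\le\hat\rho(k)\le1=\hat\rho(0),\qquad\hat\rho(k)=0\ \text{ if }|k|_\infty\ge N/2 .
$$

For $1\le j\le m$ we have $c_{j-1}+c_{j+1}=2c_j\cos\frac\pi{m+1}$. So the coefficients of $\rho_1$ at $\pm1$ equal $\cos\frac\pi{m+1}$. Averaging over $\Lambda_M$ is exact for trigonometric polynomials of degree less than $M$ in each variable. Therefore

$$
M^{-d}\sum_{y\in\Lambda_M}\rho(y)|y|^2\le\frac d4\int_0^1\rho_1(y)\sin^2(\pi y)\,dy=\frac d4\sin^2\frac\pi{N+2}\le\frac{d\pi^2}{4N^2}. \tag{3}
$$

## B Proof

In Appendices B.1 and B.2 we normalize the network. If $\Gamma=0$, then some hidden state or the output is the same constant on both grids. This persists through the later layers, and the claims are trivial.

Otherwise, let $g_t=\|P\|\prod_{s<t}L_\sigma\mu_s$. Divide $v_t^L$ by $g_t$, $z_t^L$ by $g_t\mu_t$, and the output by $\Gamma$. The activation in layer $t$ becomes $\sigma_t(z)=\sigma(g_t\mu_tz)/g_{t+1}$. It is 1-Lipschitz, and it is monotone if $\sigma$ is. We may thus assume that $\|P\|=\|Q\|=\mu_t=1$ and that the activations $\sigma_t$ are 1-Lipschitz. Put

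$$
B_0=\pi\sqrt{d/2}\,\operatorname{Lip}(a)/N .
$$

### B.1 Proof of Lemma 3.3

For a pair $f=(f^N,f^M)$ of real vector-valued functions on the two grids, define

$$
\mathcal C(f)=\frac1{(NM)^d}\sum_{x\in\Lambda_N}\sum_{y\in\Lambda_M}\rho(x-y)\,|f^N(x)-f^M(y)|^2 . \tag{4}
$$

The average of $\rho(x-y)$ over either variable is one. Expanding the square and the kernel gives

$$
\mathcal C(f)=\|f^N\|_N^2+\|f^M\|_M^2-2\operatorname{Re}\sum_{k\in Z_N}\hat\rho(k)\,\overline{\hat f^N(k)}\cdot\hat f^M(k).
$$

By Parseval's identity, this can be written as

$$
\mathcal C(f)=\sum_{Z_N}\hat\rho\,|\hat f^N-\hat f^M|^2+\sum_{Z_N}(1-\hat\rho)|\hat f^N|^2+\sum_{Z_M}(1-\hat\rho)|\hat f^M|^2 . \tag{5}
$$

All weights in (4) and (5) are nonnegative. By (4), applying one 1-Lipschitz map pointwise to both functions does not increase $\mathcal C$. This covers $P$, $Q$, the biases and the activations. By (5), neither does multiplying both sets of coefficients by a symbol with $\|A(k)\|\le1$. By (A3), this covers the linear part of every layer.

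For the sampled input, (3) gives $\mathcal C\le B_0^2/2$. So the same bound holds for every pair $v_t=(v_t^N,v_t^M)$, every pair $z_t=(z_t^N,z_t^M)$, and the pair of outputs.

For $w\in[0,1]$ we have $|p-q|^2\le w|p-q|^2+2(1-w)(|p|^2+|q|^2)$. Hence (5) implies

$$
\|I_Mf^M-I_Nf^N\|_{L^2}^2=\sum_{Z_N}|\hat f^M-\hat f^N|^2+\sum_{Z_M\setminus Z_N}|\hat f^M|^2\le2\,\mathcal C(f). \tag{6}
$$

This proves the first estimate.

The network commutes with translations of $\Lambda_M$. Thus (1) gives $\|v(\cdot+e_j/M)-v\|_M\le\operatorname{Lip}(a)/M$ for each coordinate vector $e_j$. It follows that

$$
16\sum_{l\in Z_M}l_j^2|\hat v(l)|^2\le M^2\sum_{l\in Z_M}4\sin^2(\pi l_j/M)\,|\hat v(l)|^2\le\operatorname{Lip}(a)^2 .
$$

Summing over $j$ proves the second estimate. □

### B.2 Proof of Theorem 3.4

**(i)** Let $u,v$ be the two outputs. For $k\in Z_N$, put

$$
Y_k=\{l\in Z_M\setminus Z_N:l\equiv k\bmod N\}.
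$$

The coefficient of $v|_{\Lambda_N}-u$ at $k$ is $\hat v(k)-\hat u(k)+\sum_{l\in Y_k}\hat v(l)$. The sets $Y_k$ are disjoint. So Cauchy–Schwarz and Lemma 3.3 give

$$
\|v|_{\Lambda_N}-u\|_N\le B_0+\frac{\sqrt{d\,\Sigma}}4\operatorname{Lip}(a),\qquad\Sigma:=\max_{k\in Z_N}\sum_{l\in Y_k}|l|^{-2}. \tag{7}
$$

Each $l\in Y_k$ has the form $k+Nj$ with $1\le|j|_\infty\le2^r$, and then $|l|\ge N|j|_\infty/2$. At most $2d(3i)^{d-1}$ integer vectors $j$ have $|j|_\infty=i$. Therefore

$$
\Sigma\le\frac{8d\,3^{d-1}}{N^2}\sum_{i=1}^{2^r}i^{d-3}.
$$

The last sum is at most $2$ for $d=1$, at most $2r$ for $d=2$, and at most $2^{r(d-2)}$ for $d\ge3$. Thus $N^d\Sigma\le C_d\,\omega_d^2$. Also $N^{d-2}\le\omega_d^2$. Multiplying (7) by $N^{d/2}$ proves (i).

**(ii)** Fix $x\in\Lambda_N$. For a pair $f$, define its difference at $x$ and the low- and high-frequency parts of that difference:

$$
D(f)=f^M(x)-f^N(x),\qquad F(f)=\sum_{k\in K}\big(\hat f^M(k)-\hat f^N(k)\big)e^{2\pi ik\cdot x},\qquad H=D-F .
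$$

These are real vectors. By (6), $|F(f)|^2\le2|K|\,\mathcal C(f)$. With $B=\sqrt{|K|}\,B_0$, we therefore have

$$
|F(v_t)|\le B,\qquad|F(z_t)|\le B,\qquad H(z_t)=W_tH(v_t),\qquad D(v_0)=0 .
$$

Since $\|W_t\|\le1$, it follows that $|D(v_{t+1})|\le|D(z_t)|\le|D(v_t)|+2B$. Hence $|D(v_T)|\le2BT$, which proves the general bound.

Now let $\sigma$ be monotone. We use the firm nonexpansiveness of such activations (see Combettes & Pesquet, 2020). For vectors $p,q$, put $s=\sigma_t(p)-\sigma_t(q)$ and $w=p-q-s$. In each coordinate $s_iw_i\ge0$, so

$$
|s|^2+|w|^2\le|p-q|^2,\qquad(p-q)\cdot w\ge|w|^2 . \tag{8}
$$

Let $y_t=z_t-v_{t+1}$. By (4) and the first inequality in (8),

$$
\mathcal C(y_t)\le\mathcal C(z_t)-\mathcal C(v_{t+1})\le\mathcal C(v_t)-\mathcal C(v_{t+1}).
$$

Summing over $t$ gives $\sum_t|F(y_t)|^2\le B^2$. By the second inequality in (8),

$$
\begin{aligned}
|H(z_t)-D(y_t)|^2&=|H(z_t)|^2-2D(z_t)\cdot D(y_t)+2F(z_t)\cdot D(y_t)+|D(y_t)|^2\\
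&\le|H(v_t)|^2+2B|D(y_t)|-|D(y_t)|^2\\
&\le|H(v_t)|^2+B^2 .
\end{aligned}
$$

Since $H(v_{t+1})=H(z_t)-D(y_t)+F(y_t)$, we obtain

$$
|H(v_{t+1})|\le\sqrt{|H(v_t)|^2+B^2}+|F(y_t)| .
$$

The function $z\mapsto\sqrt{z^2+B^2}$ is increasing and 1-Lipschitz on $[0,\infty)$, and $|H(v_0)|\le B$. Induction gives

$$
|H(v_t)|\le B\sqrt{t+1}+\sum_{s<t}|F(y_s)| .
$$

By Cauchy–Schwarz, $|D(v_T)|\le B(\sqrt{T+1}+\sqrt T+1)\le(2+\sqrt2)B\sqrt T$. The claim follows because $(2+\sqrt2)\pi/\sqrt2<8$. □

### B.3 Proofs of Lemmas 3.5 and 3.6

Let $\Pi$ be the projection onto the frequencies $\pm e_1,\dots,\pm e_d$. For $L\ge4$ we have $\|\phi\|_L^2=1/(2d)$. The function $h_\delta$ is invariant under permutations and sign changes of the coordinates. Hence

$$
\Pi h_\delta=\nu_L(\delta)\,\phi\quad\text{on }\Lambda_L .
$$

On the support of $h_\delta$ we have $1/2\le\phi\le1$. Together with the sine inequality, this gives

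$$
\psi(x)\ge\frac{8|x|^2}d,\qquad 0<\nu_L(\delta)\le2d\,\langle h_\delta,1\rangle_L. \tag{9}
$$

If $\delta\le8/(dL^2)$, then $h_\delta$ vanishes on $\Lambda_L\setminus\{0\}$, and

$$
\nu_L(\delta)=2d\,\delta/L^d . \tag{10}
$$

*Proof of Lemma 3.5.* By (2), we may define $\alpha_t\in[0,1]$, for $0\le t\le T$, by

$$
\alpha_t^2=1-\sum_{s<t}\gamma_s(2\beta_s+\gamma_s).
$$

The vectors $(\alpha_t,\beta_t)$ and $(\alpha_{t+1},\beta_t+\gamma_t)$ have equal length. Let $U_t$ be the reflection that exchanges them. Set

$$
W_t=I,\qquad R_t^{\pm e_j}=U_t-I\quad(1\le j\le d),\qquad b_t=\big(0,-\gamma_t(1-\delta_t)\big),
$$

and let all other $R_t^k$ vanish. Every symbol is $I$ or $U_t$, so the network is isometric. We claim that

$$
v_t^L=(2+\alpha_t\phi,\ w_t),\qquad w_t:=\sum_{s<t}\gamma_sh_{\delta_s}.
$$

This holds for $t=0$. If it holds at $t$, then $\Pi v_t^L=(\alpha_t,\beta_t)\phi$, and so

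$$
z_t^L=\big(2+\alpha_{t+1}\phi,\ w_t+\gamma_t(\delta_t-\psi)\big).
$$

The first component is positive. Where $\psi<\delta_t$, the second component is positive and equals $w_{t+1}$. Where $\psi\ge\delta_t$, we have $w_t=w_{t+1}=0$ because the $\delta_s$ are nondecreasing, and the second component is nonpositive. Applying ReLU proves the claim at $t+1$. □

*Proof of Lemma 3.6.* Take $\delta_t=\delta$ and $\gamma_t=\gamma:=(2T)^{-1/2}$. The left side of (2) equals $\gamma^2(T(T-1)\nu_L(\delta)+T)\le1$. The network above therefore exists, and its output on $\Lambda_L$ is $T\gamma h_\delta=\sqrt{T/2}\,h_\delta$.

Let $\lambda=(1-\delta)/(1-\delta')\in(0,2]$. Run this network on $\Lambda_{L'}$ with the input $2+\lambda\phi$. We claim that its states are

$$
\big(2+\lambda\alpha_t\phi,\ \lambda t\gamma\,h_{\delta'}\big).
$$

Since $\nu_{L'}(\delta')=\nu_L(\delta)$, the image of this state under $\Pi$ is $\lambda(\alpha_t,\beta_t)\phi$. The affine part of the layer therefore changes the first component to $2+\lambda\alpha_{t+1}\phi\ge0$. To the second it adds

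$$
\lambda\gamma\phi-\gamma(1-\delta)=\lambda\gamma(\delta'-\psi).
$$

The claim follows by induction as before. In particular, $\Psi_\theta^{L'}(2+\lambda\phi)(0)=\lambda\delta'\sqrt{T/2}$.

By (1) and the inequality $|f(0)|\le(L')^{d/2}\|f\|_{L'}$,

$$
\big|\Psi_\theta^{L'}(a_*)(0)-\lambda\delta'\sqrt{T/2}\big|\le|\lambda-1|\sqrt{(L')^d/2}.
$$

The lemma now follows from $\Psi_\theta^L(a_*)(0)=\delta\sqrt{T/2}$ and

$$
\lambda\delta'-\delta=\lambda-1=\frac{\delta'-\delta}{1-\delta'} . \qquad\square
$$

### B.4 Proof of Theorem 3.7

Let $T=M^{d+2}$. For $N\le L\le M$, put $\delta^{(L)}=L^d/(2dT)\le1/(2dM^2)$. By (10), $\nu_L(\delta^{(L)})=1/T$ for every such $L$.

Take the network of Lemma 3.6 for the grid size $N$ and $\delta=\delta^{(N)}$. For each $L=2^jN\le M$, the lemma gives

$$
\Psi_\theta^L(a_*)(0)-\Psi_\theta^N(a_*)(0)=\frac{L^d-N^d}{2\sqrt2\,d\sqrt T}\cdot\frac{1+\xi}{1-\delta^{(L)}},\qquad|\xi|\le\frac1M .
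$$

The last fraction lies between $1-1/M$ and $1+2/M$. □

### B.5 Proofs of Theorem 3.8 and Corollary 3.9

*Proof of Theorem 3.8.* Since $M\ge8$, the case $j=r$ of Theorem 3.7 gives, in every dimension, an isometric network with

$$
E_{N,M}(0)\ge\frac34\cdot\frac{1-2^{-d}}{2\sqrt2\,d}\,M^{d/2-1}\ge\frac{M^{d/2-1}}{8d}. \tag{11}
$$

This settles the case $d\ge3$.

**The case $d=1$.** Let $\delta=1/(8N^2)$ and $T=N^3$. By (9), $h_\delta(x)>0$ only if $|x|<1/(8N)$. This interval contains at most $M/(4N)+1\le3M/(4N)$ points of $\Lambda_M$. Hence

$$
\nu_M(\delta)\le\frac{3\delta}{2N}\le\frac1T .
$$

Put $\delta'=N\nu_M(\delta)/2\le3\delta/4$. By (10), $\nu_N(\delta')=\nu_M(\delta)$. Lemma 3.6 with $L=M$ and $L'=N$ gives

$$
E_{N,M}(0)\ge\frac\delta4\sqrt{\frac{N^3}2}\Big(1-\frac1N\Big)\ge\frac1{64\sqrt N}.
$$

**The case $d=2$.** We add up bumps of equal height at $r$ dyadic scales. The result is a discrete form of the logarithmic profile of Moser (1971).

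Put $\eta=1/(4\sqrt r)$ and $\Delta_i=4^i/M^2$ for $1\le i\le r$, so that $\Delta_r=N^{-2}$. We apply Lemma 3.5 with $L=M$, in stages $i=1,\dots,r$. Stage $i$ has $\Delta_i^{-2}$ layers, each with $\delta_t=\Delta_i$ and $\gamma_t=\eta\Delta_i$. The total depth is at most $M^4$.

By (9), $h_{\Delta_i}(x)>0$ only if $|x|<2^{i-1}/M$. This holds for at most $4^i=\Delta_iM^2$ grid points. Thus

$$
\langle h_{\Delta_i},1\rangle_M\le\Delta_i^2,\qquad\nu_M(\Delta_i)\le4\Delta_i^2 .
$$

The $\gamma_t$ in stage $i$ sum to $\eta/\Delta_i$. Throughout that stage, therefore,

$$
\beta_t\le4\eta\sum_{j\le i}\Delta_j\le\frac{16}3\eta\Delta_i .
$$

Each stage contributes at most $(\frac{32}3+1)\eta^2\le12\eta^2$ to the left side of (2). The total is at most $3/4$, so the lemma applies. Its output $v=\sum_i(\eta/\Delta_i)h_{\Delta_i}$ satisfies

$$
v\ge0,\qquad v(0)=r\eta=\frac{\sqrt r}4,\qquad\langle v,1\rangle_M\le\frac43\eta\Delta_r\le\frac1{3N^2}.
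$$

It remains to bound the coarse output $u$. In any dimension, $v\ge0$ implies $|\hat v(k)|\le\langle v,1\rangle_M$. Since $u(0)=\sum_{k\in Z_N}\hat u(k)$, Cauchy–Schwarz and Lemma 3.3 give

$$
|u(0)|\le N^d\langle v,1\rangle_M+\pi\sqrt{d/2}\;\Gamma\operatorname{Lip}(a)\,N^{d/2-1}. \tag{12}
$$

In the present case this is at most $1/3+\sqrt2\pi^2<15$. If $\sqrt r\ge120$, then $E_{N,M}(0)\ge\sqrt r/4-15\ge\sqrt r/8$. Otherwise, the network in (11) gives $E_{N,M}(0)\ge1/16\ge\sqrt r/1920$.

**The supremum.** The upper bound is Theorem 3.4(i). For the lower bound, divide $a_*$ and all biases by $\operatorname{Lip}(a_*)$. Since ReLU is positively homogeneous, this divides the outputs by the same constant and leaves the gain unchanged. □

*Proof of Corollary 3.9.* For $d=2$, take the multiscale network just constructed. For $d\ge3$, take the network of Lemma 3.6 with $L=M$, $T=M^{d+2}$ and $\delta=1/(2dM^2)$. In both cases $v=\Psi_\theta^M(a_*)$ satisfies

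$$
v\ge0,\qquad v(0)\ge c_d\,\omega_d(N,M),\qquad\langle v,1\rangle_M\le1 .
$$

Let $\hat a^M$ denote the discrete coefficients of $a|_{\Lambda_M}$. As $M\to\infty$, each $\hat a^M(e_j)$ converges to a nonzero limit. For large $M$, insert a first layer with

$$
W=0,\qquad R^{\pm e_j}=\frac{I}{2d\,\hat a^M(\pm e_j)},\qquad b=(2,0),
$$

and all other $R^k=0$. On $\Lambda_M$ this layer maps $(a,0)$ to $(a_*,0)$, so the new network maps $a$ to $v$.

The gain of the new network converges to a finite positive limit. By (12), its coarse output at $0$ stays bounded as $M\to\infty$, whereas $\omega_d(N,M)\to\infty$. Dividing $Q$ by the gain completes the proof. □

### B.6 Proof of Theorem 3.10

The upper bound is the smaller of the two bounds in Theorem 3.4, since $|K|\le3k_{\max}$.

For the lower bound we build a network that turns a wave into a square wave. On the coarse grid the jump lies half a cell away from the origin. On the fine grid, symmetry forces the value at the origin to be zero.

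**Step 1: the input.** Let $J$ be the largest power of two with $2J-1\le k_{\max}$. Then $k_{\max}/4<J\le N/4$. Put $S=\{1,3,\dots,2J-1\}$ and

$$
f(y)=\sum_{k\in S}\frac{\sin2\pi ky}k,\qquad g(y)=\sum_{k\in S}\varepsilon_k\frac{\sin2\pi ky}k .
$$

By Theorem A.1, the signs $\varepsilon_k$ can be chosen so that $|g'|\le2\pi\sqrt{2J}$. With $\zeta=1/(2N)$, define

$$
\begin{aligned}
a(x)&=\cos^2(\pi Nx)\,g(x+\zeta)+\sin^2(\pi Nx)\,g(x-\zeta)\\
&=\frac{g(x+\zeta)+g(x-\zeta)}2+\cos(2\pi Nx)\,\frac{g(x+\zeta)-g(x-\zeta)}2 .
\end{aligned}
$$

Differentiating the first expression gives $\operatorname{Lip}(a)\le(1+\pi)\operatorname{Lip}(g)\le37\sqrt J$.

Let $G$ be the multiplier equal to $\varepsilon_k$ at $\pm k$ for $k\in S$, and zero elsewhere. On $\Lambda_N$ we have $a(x)=g(x+\zeta)$, and hence $Ga(x)=f(x+\zeta)$.

On $\Lambda_M$, consider the second expression for $a$. Its first term is odd. Its last term has only frequencies $l$ with $N/2<|l|<3N/2$. Since $M\ge2N$, none of them is congruent modulo $M$ to a frequency in $K$. Thus $Ga$ is an odd function on $\Lambda_M$.

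**Step 2: the square wave.** Write $y=x+\zeta$ for $x\in\Lambda_N$, and let $\chi(y)=\operatorname{sgn}\sin2\pi y$. We claim that

$$
\chi(y)f(y)\ge q:=\frac J{2N}. \tag{13}
$$

Since $f(-y)=-f(y)$ and $f(1/2-y)=f(y)$, it suffices to treat $z=2\pi y\in[\pi/N,\pi/2]$. Summing the cosines and integrating by parts gives

$$
f(y)=\int_0^z\frac{\sin2Ju}{2\sin u}\,du=\frac{\sin^2Jz}{2J\sin z}+\int_0^z\frac{\sin^2(Ju)\cos u}{2J\sin^2u}\,du .
$$

The boundary term and the last integrand are nonnegative. For $u\le\pi/N$ we have $u\le Ju\le\pi/4$, so $\sin Ju\ge Ju/\sqrt2$ and $\cos u\ge1/\sqrt2$. Therefore $f(y)\ge\pi J/(4\sqrt2N)\ge q$, which proves (13).

The shifted grid is symmetric about $0$, and $\chi$ is odd. So for $k\in S$, the projection of $\chi$ onto the frequencies $\pm k$ is $\chi_k\sin2\pi ky$, where

$$
\chi_k=\frac4N\sum_{i=0}^{N/2-1}\sin\frac{(2i+1)\pi k}N=\frac4{N\sin(\pi k/N)}\in\Big(0,\frac2k\Big].
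$$

**Step 3: the iteration.** Let $1\le m\le N/J$ be an integer and $\gamma=(2m)^{-1/2}$. For $k\in S$ and $0\le t<m$, set

$$
\beta_{t,k}=t\gamma q\chi_k,\qquad\alpha_{0,k}=\frac1k,\qquad\alpha_{t+1,k}^2=\alpha_{t,k}^2-\frac\gamma k\Big(2\beta_{t,k}+\frac\gamma k\Big).
$$

Since $2mq\le1$, the total amount subtracted is at most $\gamma^2(2m^2q+m)/k^2\le1/k^2$. So we can take $\alpha_{t,k}\in[0,1/k]$. Let $U_{t,k}$ be the reflection that sends $(\alpha_{t,k},\beta_{t,k})$ to $(\alpha_{t+1,k},\beta_{t,k}+\gamma/k)$.

Start from $(Ga,0)$. Round $t=0,\dots,m-1$ consists of two operations:

1. Apply the symbol $U_{t,k}$ at $\pm k$ for $k\in S$, and $I$ at all other frequencies.
2. Clip the first channel to $[-J,J]$ and the second to $[-(t+1)\gamma q,(t+1)\gamma q]$.

On $\Lambda_N$, the state after $t$ rounds is

$$
\Big(\sum_{k\in S}\alpha_{t,k}\sin2\pi ky,\ \ t\gamma q\,\chi(y)\Big).
$$

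Indeed, the multiplier replaces $\alpha_{t,k}$ by $\alpha_{t+1,k}$ and adds $\gamma f(y)$ to the second channel. The first channel has modulus at most $J$ and is not clipped. By (13), the second is clipped to exactly $(t+1)\gamma q\chi(y)$. The final value of the second channel at $x=0$ is therefore $m\gamma q$.

On $\Lambda_M$ the initial state is odd. Multipliers with even symbols and symmetric clipping both preserve oddness. The final value at $x=0$ is therefore zero. The two values differ by

$$
m\gamma q=\frac{\sqrt m\,J}{2\sqrt2\,N}\ge\frac{\operatorname{Lip}(a)\sqrt{mJ}}{105\,N}. \tag{14}
$$

**Step 4: realization by ReLU layers.** Clipping to $[-c,c]$ is the map

$$
z\longmapsto c-\big(2c-(z+c)_+\big)_+ .
$$

So each round takes two ReLU layers. The outer affine map is absorbed into the next round, and $G$ is absorbed into the first layer. Take $P=(1,0)^\top$ and $Q=(0,-1)$. The output is then the final second channel minus a constant, and this constant cancels in the DME.

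This network has depth $2m$ and gain one. Its last hidden state is nonnegative, so identity layers can be appended without changing the output.

For $T\ge2$, take $m=\min\{\lfloor T/2\rfloor,N/J\}$. Then $mJ\ge\min\{k_{\max}T,N\}/12$. Since $105\sqrt{12}<400$, the claim follows from (14).

For $T=1$, use the single layer with output $(Ga)_+$. At the origin this is at least $q$ on $\Lambda_N$, and it is zero on $\Lambda_M$. Finally, $q\ge\operatorname{Lip}(a)\sqrt{k_{\max}}/(148N)$. □
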